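# Feedback-Dependent Misspecification Hides User Clusters and Conversation Reveals Them: Near-Minimax Regret for Large Populations

Claude

*Autonomous unpublished manuscript*

***Abstract*—Dai et al. placed the cost of misspecification in conversational clustering of bandits between $\epsilon T\sqrt d$ and $\epsilon T\sqrt{md}$, and suggested that unknown clusters might explain the gap. We answer this question for deviations that are bounded by $\epsilon$ and may depend on feedback from earlier rounds. We assume $u\le T$ uniformly arriving users in $2\le m\le d$ clusters, i.i.d. arm sets of unrestricted size, $d\gtrsim\log T$, and either $u\ge d^3$ or $T\ge md/\epsilon^2$. Without conversation, the minimax regret is, up to logarithms and a cap at $T$,**

$$\sqrt{muT}+\epsilon T\sqrt d+\min\Big\{\sqrt{duT},\ \sqrt{\epsilon d}\,(mu)^{1/4}T^{3/4}\Big\}.$$

**The last term grows as the square root of $\epsilon$, and it equals $\epsilon T\sqrt{md}$ when there are $1/(m\epsilon^2)$ rounds per user. If key-terms can express every item, then $m^2d/\epsilon^4$ questions in total, at most one per round, remove this term. The algorithm takes exponential time, and the lower bound uses arm sets larger than $T$.**

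***Index Terms*—Clustering of bandits, conversational recommendation, misspecification, minimax regret.**

## I. Introduction

A recommender usually has many users and sees each of them only briefly. Clustering of bandits [3] responds by pooling similar users, and conversational bandits [4] respond by asking about key-terms. Dai et al. [1], extending [2], combined the two ideas in the problem of *online learning and clustering misspecified users* (OLCMU). There, every reward and every answer may deviate from a $d$-dimensional linear model by up to $\epsilon$, and the deviations may vary over users and rounds.

For $m$ clusters and $T$ rounds, they state an upper bound $\tilde O(\epsilon T\sqrt{md}+d\sqrt{mT})$ and a lower bound $\Omega(\epsilon T\sqrt d)$. The lower bound treats the clusters as known, and both papers ask whether a stronger one holds. The underlying question is whether misspecification does more damage when the clusters must be discovered.

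We show that it does when a user's deviation can react to her earlier feedback. If users are seen too briefly to be learned individually, cluster vectors may be visible only in the correlations among one user's responses. A signal of size $\sigma$ per response creates correlations of order $\sigma^2$. A reacting deviation changes these correlations at first order in $\epsilon$, so the signal it can hide scales as $\sqrt\epsilon$.

The same mechanism gives conversation a new purpose. An answer and a reward from the same round are two responses whose deviations were fixed before either was observed. Their product therefore carries the correlation that reacting deviations would otherwise erase.

Our contributions, for uniform arrivals, i.i.d. arm sets and $2\le m\le d$, are the following.

**A Square-Root Lower Bound:** For $d\gtrsim\log T$, we construct deviations that make $m$ clusters look like unrelated users. Each deviation depends only on that user's own past. As in the classical $\epsilon\sqrt d$ bound, the arm sets are larger than $T$.

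**A Matching Algorithm:** We give an exponential-time algorithm that needs no cluster gap and no eigenvalue condition. Without conversation, it matches the lower bound up to logarithms whenever $u\ge d^3$ or $T\ge md/\epsilon^2$.

**The Value of Conversation:** In the same regime, and with key-terms that can express every item, a question budget independent of $u$ removes the square-root term. For suitable parameters, the minimax regret is $\tilde\Theta(\epsilon T\sqrt{md})$ without conversation and $\tilde\Theta(\epsilon T\sqrt d)$ with it. For intermediate budgets, our bounds differ by a factor $md$ in the budget.

## II. Related Work

**Bandits With Shared Structure:** The analyses in [1]–[3] pay an initial cost for estimating each user separately. For well-specified tabular problems with $K$ arms, Lu and Zhang [6], improving [5], obtain the optimal regret $\tilde O(\sqrt{m(u+K)T})$. For concurrent linear tasks of rank $m$, Hu et al. [7] obtain $\tilde O(\sqrt{mduT}+d\sqrt{mT}+\epsilon T\sqrt d)$ in our notation. Yang et al. [8] remove $d$ from the per-user term for well-specified, well-conditioned tasks on the unit ball. None of [5]–[8] exhibits an interaction between $\epsilon$ and the per-user cost.

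**Misspecified Linear Bandits:** The factor $\sqrt d$ and its proof by nearly orthogonal arms come from [9], [10]. Combining Foster et al. [11] with exponential weights over clusterings gives $\tilde O(\sqrt{duT}+d\sqrt{mT}+\epsilon T\sqrt d)$. That is one branch of our upper bound, and we do not claim it as new. History-dependent perturbations whose posterior average imitates a null model appear in [12] for a single drifting bandit. Our lower bound is related in spirit, but makes a small mixture imitate a large one.

**Conversational Recommendation:** In [4], [13], answers serve as additional regression samples. We instead multiply them with rewards.

**Borrowed Techniques:** Kong et al. [14] estimate a subspace from products of independent responses. We also use the reduction from random arm sets to mean features [15], and phased elimination with optimal designs [10], [16].

## III. System Model and Problem Formulation

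Throughout, $2\le m\le d$ and $m\le u\le T$. We write $n=T/u$ and $L=\log(2dT)$. The symbols $\lesssim$, $C$ and $c$ involve only absolute constants, and $\tilde O,\tilde\Theta$ hide powers of $L$. The nearest point of $[-M,M]$ to $x$ is $\operatorname{clip}(x,M)$.

### A. Users, Items and Deviations

User $i\in[u]$ has an unknown vector $\theta_i$ in the unit ball of $\mathbb R^d$. These vectors take at most $m$ distinct values. Items form a finite subset $\mathcal A$ of the unit ball, and key-terms form a known finite set $\mathcal K\subset\operatorname{conv}(\mathcal A)$. Round $t$ proceeds as follows.

1. For every user $i$, the environment fixes deviations $\epsilon^{i,t}:\mathcal A\to[-\epsilon,\epsilon]$ and $\tilde\epsilon^{i,t}:\mathcal K\to[-\epsilon,\epsilon]$. They may depend on all earlier rounds.
2. A uniform user $i_t$ and an arm set $\mathcal A_t\subseteq\mathcal A$ are drawn and revealed. They are independent of each other and of the past, and $\mathcal A_t$ has a fixed unknown law.
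3. The agent may ask about one key-term $\tilde x_t$ and receive an answer $\tilde r_t\in[0,1]$.
4. The agent recommends $x_t\in\mathcal A_t$ and receives a reward $r_t\in[0,1]$.

Given everything that precedes it, the answer has mean $\langle\theta_{i_t},\tilde x_t\rangle+\tilde\epsilon^{i_t,t}(\tilde x_t)$. Likewise, the reward has mean $\mu_t(x_t)$, where $\mu_t(x)=\langle\theta_{i_t},x\rangle+\epsilon^{i_t,t}(x)$. The regret is

$$R(T)=\mathbb E\sum_{t=1}^T\Big(\max_{x\in\mathcal A_t}\mu_t(x)-\mu_t(x_t)\Big).$$

In [1], deviations are indexed by user and round and are constrained only in size. Step 1 makes their permitted dependence on the past explicit.

### B. Conversation Budget

The agent may ask at most $B\le T$ questions in total. For $\kappa\ge1$, the key-terms are *$\kappa$-expressive* if every item is a linear combination of key-terms whose coefficients have $\ell_1$ norm at most $\kappa$. If the agent can ask about individual items, then $\kappa=1$.

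The agent knows $u,m,d,T,\epsilon,B$ and $\kappa$. We write $R^*(B)$ for the minimax regret over instances with $\kappa=1$.

## IV. Algorithm Design

### A. Joint Policy Elimination

Let $\Phi$ be a $1/T$-net of the unit ball with $|\Phi|\le(3T)^d$. Rounding the cluster vectors to $\Phi$ raises the deviation bound to $\epsilon+1/T$, so we treat them as points of $\Phi$. Let $\Omega\subset\Phi^u$ consist of the tuples with at most $m$ distinct entries. Let $\mathcal S$ consist of the spans of $m$ points of $\Phi$. Then

$$\log|\Omega|\lesssim(md+u)L,\qquad k:=\lceil\log(2T^2|\mathcal S|^2)\rceil\lesssim mdL.$$

Each $\phi\in\Phi$ defines a policy: recommend a maximizer of $\langle\phi,x\rangle$, with fixed tie-breaking. Let $\bar z(\phi)$ be the mean of the item it recommends. A *joint policy* $\pi\in\Omega$ has value

$$J(\pi)=\frac1u\sum_i\langle\theta_i,\bar z(\pi_i)\rangle,$$

which is maximized at $\pi=\theta$.

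To *play* a distribution $\nu$ on $\Omega$, the agent draws a fresh $\pi\sim\nu$ in each round and uses $\phi_t=\pi_{i_t}$. The pairs $\omega_t=(i_t,\phi_t)$ are then i.i.d., and $L_2(\nu)$ denotes the $L_2$ space of their law. Given estimates $z(\phi)$ of $\bar z(\phi)$, put

$$V_i(\nu)=\mathbb E_{\pi\sim\nu}\,z(\pi_i)z(\pi_i)^\top,\qquad f_\vartheta(i,\phi)=\langle\vartheta_i,z(\phi)\rangle .$$

For a subspace $E\subseteq\mathbb R^d$, let $P_E$ be the orthogonal projection of $L_2(\nu)$ onto $\{f_\vartheta:\vartheta\in E^u\}$. It acts on each user separately.

A *test family* $\mathcal H$ is a finite set of functions, each rescaled to unit norm under the distribution being played. The zero function is left unchanged. From $N$ rounds we compute

$$\hat\mu(h)=\frac1N\sum_t\operatorname{clip}\big(h(\omega_t),\sqrt{N/\ell}\big)\,r_t,\qquad \ell=\log(2T^2|\mathcal H|).$$

**Algorithm 1.** Start with the active set $\mathcal Z=\Omega$. For $N=1,2,4,\dots$, run the following four stages of $N$ rounds each, stopping at round $T$.

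- **Stage 1.** Play any active policy. For each $\phi$, let $z(\phi)$ be the average item that $\phi$ would have recommended from these $N$ arm sets.
- **Stages 2 and 3.** Play a distribution $\nu$ on $\mathcal Z$ that maximizes $\sum_i\log\det(V_i(\nu)+I/T)$. Select a subspace $\hat E$ of dimension at most $d'$ by a rule from Section IV-B.
- **Stage 4.** Let $\lambda=d/d'$, and define $S_i\succeq0$ by $v^\top S_iv=\min_{v'\in\hat E}\|v-v'\|^2_{V_i(\nu)}$. Play a distribution $\nu'$ on $\mathcal Z$ that maximizes $\sum_i\log\det A_i$, where
$$A_i=V_i(\nu')+\lambda(S_i+I/T).$$
- **Fit.** Use the test family of all differences $f_\vartheta-f_{\vartheta'}$ with $\vartheta,\vartheta'\in\Omega$, and the data of Stage 4. Choose $\hat\vartheta\in\Omega$ to minimize
$$\max_{h}\big|\hat\mu(h)-\langle h,f_\vartheta\rangle_{\nu'}\big|+\sqrt\lambda\,\|(I-P_{\hat E})f_\vartheta\|_\nu .\tag{1}$$
- **Eliminate.** Put $\hat J(\pi)=\frac1u\sum_i\langle\hat\vartheta_i,z(\pi_i)\rangle$. Remove every $\pi$ with $\hat J(\pi)<\max_{\mathcal Z}\hat J-2\delta_N$.

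### B. Selecting the Subspace

Put $\epsilon_N=\epsilon+L\sqrt{md/N}$ and $\gamma_N=\sqrt{umL/N}$. Each rule below has a dimension $d'$ and an accuracy $\tau_N$. For a large absolute constant $C_1$, the elimination threshold is

$$\delta_N=C_1\Big(\sqrt{d'uL/N}+\sqrt d\,(\epsilon_N+\tau_N)\Big).$$

The algorithm uses the rule with the smallest $\delta_T$ throughout.

The *kernel* of a projection is $K(\omega,\omega')=\sum_l\psi_l(\omega)\psi_l(\omega')$, where $(\psi_l)$ is an orthonormal basis of its range. For our projections, it vanishes unless $\omega$ and $\omega'$ have the same user.

**Rule 0 (no reduction).** Take $\hat E=\mathbb R^d$, $d'=d$ and $\tau_N=0$.

**Rule H (correlate with history).** Take $d'=m$ and $\tau_N=\epsilon_N+\sqrt{\gamma_N\epsilon_N}$. For $F\in\mathcal S$, let $K_F$ be the kernel of $P_F$, and let $\chi_F(\omega)$ indicate that $K_F(\omega,\omega)\le um/\tau_N^2$. From Stage 2, form

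$$\hat g_F=\frac1N\sum_t r_t\,\chi_F(\omega_t)\,K_F(\omega_t,\cdot).$$

Let $\mathcal G$ contain every function obtained by overwriting some $\hat g_F$, on at most $k$ users, with some $f_\vartheta$, $\vartheta\in\Omega$. The test family for Stage 3 is $\{(I-P_E)g:E\in\mathcal S,\ g\in\mathcal G\}$. The score of $E$ is the largest $\hat\mu(h)$ among its own tests, and $\hat E\in\mathcal S$ minimizes the score.

**Rule Q (correlate with a question).** This rule requires $B\ge1$. Take $d'=m$ and

$$\tau_N=\kappa\epsilon_N+\Big(\frac{\kappa^2m^2dLT}{BN}\Big)^{1/4}.$$

In each of the first $N'=\lfloor BN/T\rfloor$ rounds of Stage 2, draw a second policy $\phi'_t$ for the same user, independently from $\nu$. Put $\omega'_t=(i_t,\phi'_t)$. Write $z(\phi'_t)=\sum_{\tilde x\in\mathcal K}a_{\tilde x}\tilde x$ with $\|a\|_1\le\kappa$, and ask about $\tilde x$ with probability $|a_{\tilde x}|/\kappa$. Set $s_t=\kappa\operatorname{sgn}(a_{\tilde x})\tilde r_t$, or $s_t=0$ if nothing is asked.

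Let $K_{E,F}$ be the kernel of $P_{E+F}-P_E$. Then $\hat E\in\mathcal S$ minimizes the score

$$\max_{F\in\mathcal S}\frac1{N'}\sum_t\operatorname{clip}\Big(K_{E,F}(\omega_t,\omega_t')/u,\ \sqrt{mN'/k}\Big)\,r_ts_t .$$

If $N'=0$, choose any $\hat E\in\mathcal S$. Every phase that asks questions has already spent $N$ rounds in Stage 1, so at most $B$ questions are asked in total.

## V. Theoretical Analysis

### A. Main Results

With the convention $m/0=\infty$, define

$$\Psi(\epsilon,B)=\min\Bigg\{1,\ \sqrt{\frac mn}+\epsilon\sqrt d+\sqrt d\,\min\bigg\{\frac1{\sqrt n},\Big(\frac{m\epsilon^2}{n}\Big)^{1/4},\Big(\frac mB\Big)^{1/4}\bigg\}\Bigg\}.$$

**Theorem V.1 (Regret upper bound).** Let $\bar\epsilon=\epsilon+\sqrt{md/T}$. With $\kappa$-expressive key-terms, Algorithm 1 satisfies

$$R(T)\le\kappa\cdot\tilde O\Big(T\,\Psi\big(\bar\epsilon,\tfrac{B}{md}\big)\Big).$$

For $B=0$, this holds without the factor $\kappa$ and without any condition on key-terms.

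**Theorem V.2 (Regret lower bound).** There is an absolute constant $C_0$ such that, if $d\ge C_0L$, then

$$R^*(B)\ge cL^{-2}\,T\,\Psi(\epsilon,B).$$

The hard instances have arm sets of $\operatorname{poly}(d,T)$ i.i.d. items with a full-rank second-moment matrix. Each deviation is a deterministic function of that user's own past.

If a reward's deviation may also depend on the answer from the same round, the bound holds with $\Psi(\epsilon,0)$ for every $B\le T$.

**Corollary V.3 (Minimax regret).** Suppose that $d\ge C_0L$, and that $u\ge d^3$ or $T\ge md/\epsilon^2$. Let $B_0=\min\{m^2d/\epsilon^4,\ d^3n^2\}$.

(a) $R^*(0)=\tilde\Theta(T\,\Psi(\epsilon,0))$.

(b) If $B_0\le B\le T$, then $R^*(B)=\tilde\Theta\big(\min\{T,\sqrt{muT}+\epsilon T\sqrt d\}\big)$.

(c) If $m\le\sqrt d$ and $n=1/(m\epsilon^2)\ge d$, then $R^*(0)=\tilde\Theta(\epsilon T\sqrt{md})$. For $B_0\le B\le T$, we have instead $R^*(B)=\tilde\Theta(\epsilon T\sqrt d)$.

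*Proof.* If $T\ge md/\epsilon^2$, then $\bar\epsilon\le2\epsilon$. If $u\ge d^3$, replacing $\epsilon$ by $\bar\epsilon$ increases $\Psi$ by at most

$$\sqrt{m/n}\,\big(d/\sqrt u+(d^3/u)^{1/4}\big)\le2\sqrt{m/n}.$$

In both cases $\Psi(\bar\epsilon,\cdot)\lesssim\Psi(\epsilon,\cdot)$, which gives (a). For $B\ge B_0$ we have $\sqrt d\,(m^2d/B)^{1/4}\le\max\{\epsilon\sqrt d,\sqrt{m/n}\}$, which gives (b). Part (c) follows by substitution. ∎

*Remark 1:* At the parameters of (c), an agent who knew the clusters could run the LinUCB variant of [10] in each and obtain $\tilde O(\epsilon T\sqrt d)$. The extra $\sqrt m$ is therefore caused by unknown clusters, as [1], [2] suspected. It is a short-horizon effect, and it disappears once $n\ge1/\epsilon^2$.

*Remark 2:* The loss can exceed $\sqrt m$. Under the hypotheses of the corollary, take $m=2$, $n=1/(d\epsilon^2)$ and $\epsilon\le d^{-3/4}$. The regret is $\tilde\Theta(\epsilon Td^{3/4})$ without conversation and $\tilde\Theta(\epsilon T\sqrt d)$ for $B_0\le B\le T$. Thus the additional instance-dependent terms in the full bound of [2] cannot in general be replaced by $\sqrt{muT}$.

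*Remark 3:* The last sentence of Theorem V.2 identifies why questions help. If deviations could react within a round, even one question in every round would leave the rate in (a) unchanged.

### B. Proof of the Upper Bound

Write $\mathbb E_t$ for expectation given everything up to Step 1 of round $t$. We use Bernstein's inequality for martingales in a Hilbert space [17]. If $Y_t$ is adapted, $\|Y_t\|\le M$ and $\mathbb E_t\|Y_t\|^2\le v^2$, then with probability at least $1-2e^{-\ell}$,

$$\Big\|\frac1N\sum_{t=1}^N(Y_t-\mathbb E_tY_t)\Big\|\le v\sqrt{\frac{2\ell}N}+\frac{4M\ell}{3N}.\tag{2}$$

Now suppose that $|y_t|\le1$ and $\mathbb E_th_t^2\le v^2$. Clipping $h_t$ at $M$ changes $\mathbb E_t[h_ty_t]$ by at most $v^2/M$. Hence, with the same probability,

$$\Big|\frac1N\sum_t\Big(\operatorname{clip}\big(h_t,v\sqrt{N/\ell}\big)y_t-\mathbb E_t[h_ty_t]\Big)\Big|\le4v\sqrt{\ell/N}.\tag{3}$$

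Fix a phase. Each statement below holds with probability $1-O(T^{-2})$. Write $f=f_\theta$, let $E^*\in\mathcal S$ be the span of the cluster vectors, and put $t_E=\|(I-P_E)f\|_\nu$.

Hoeffding's inequality in Stage 1 gives

$$|\langle\theta_i,z(\phi)-\bar z(\phi)\rangle|\lesssim\sqrt{dL/N}\quad\text{for all }i,\phi.\tag{4}$$

In the later stages, therefore, $\mathbb E_t[r_t\mid\omega_t]=(f+\xi_t)(\omega_t)$. The function $\xi_t$ is determined at Step 1, and $\|\xi_t\|_\infty\lesssim\epsilon_N$. By (3), every test family fixed before a stage satisfies

$$\max_{h\in\mathcal H}|\hat\mu(h)-\langle h,f\rangle|\lesssim\epsilon_N+\sqrt{\log|\mathcal H|/N}.\tag{5}$$

**Lemma V.4.** Under Rule H, $t_{\hat E}\lesssim\tau_N$.

*Proof.* Write $\tau=\tau_N$, $\gamma=\gamma_N$ and $F=E^*$, so that $P_Ff=f$. Let $Y_t$ be the summands of $\hat g_F$.

We have $\mathbb EK_F(\omega,\omega)=\operatorname{rank}P_F\le um$, so $\chi_F$ vanishes with probability at most $\tau^2$. Also $\mathbb E_tY_t=P_F(\chi_F(f+\xi_t))$ and $|f|\le1$. It follows that

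$$\hat g_F-f=D+W,\qquad\|D\|\lesssim\tau,\qquad W=\frac1N\sum_t(Y_t-\mathbb E_tY_t).$$

Since $\|K_F(\omega,\cdot)\|^2=K_F(\omega,\omega)$, we have $\|Y_t\|\le\sqrt{um}/\tau$ and $\mathbb E_t\|Y_t\|^2\le um$. As $\tau\ge\sqrt{L/N}$, inequality (2) gives $\|W\|\lesssim\gamma$.

Fix $E\in\mathcal S$ and let $\rho=(I-P_E)f$. Let $U_E$ be the $\min\{k,u\}$ users who contribute most to $\|\rho\|^2$, and let $\rho'$ be $\rho$ set to zero on $U_E$. Every other user contributes at most $t_E^2/k$. Since $Y_t$ is supported on one user,

$$|\langle Y_t,\rho'\rangle|\le\frac{\sqrt{um}}{\tau}\cdot\frac{t_E}{\sqrt k}.$$

Moreover, $\langle Y_t,\rho'\rangle=r_t\chi_F(\omega_t)(P_F\rho')(\omega_t)$ has conditional second moment at most $t_E^2$. Apply (2) with $\ell=k$ and take a union bound. For every $E\in\mathcal S$,

$$|\langle W,\rho'\rangle|\lesssim t_E\Big(\sqrt{\frac kN}+\frac{\sqrt{umk}}{\tau N}\Big)\lesssim t_E\Big(\epsilon_N+\frac{\gamma\epsilon_N}\tau\Big)\lesssim t_E\tau .$$

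Let $g\in\mathcal G$ be $\hat g_F$ overwritten with $f$ on $U_E$, and let $h=(I-P_E)g$ before rescaling. Then

$$\langle h,f\rangle=t_E^2+\langle D+W,\rho'\rangle\ge t_E^2-Ct_E\tau,\qquad\|h\|\le t_E+C(\tau+\gamma).\tag{6}$$

The test family has logarithmic size $O(mdL+kL)=O(mdL^2)$, so the error in (5) is $O(\epsilon_N)$. All tests of $E^*$ are orthogonal to $f$. Hence the score of $E^*$, and therefore that of $\hat E$, is at most $C\epsilon_N$.

For $E=\hat E$, this gives $\langle h,f\rangle\lesssim\epsilon_N\|h\|$. Combining with (6) and $\gamma\epsilon_N\le\tau^2$ yields $t_E^2\lesssim t_E\tau+\tau^2$. ∎

**Lemma V.5.** Under Rule Q, $t_{\hat E}\lesssim\tau_N$.

*Proof.* If $N'=0$, then $\tau_N\ge1\ge t_{\hat E}$. Otherwise $N'\ge BN/(2T)$.

Condition on Step 1 and on $\omega_t,\omega_t',\mathcal A_t$. The mean of $s_t$ is then $(f+\tilde\xi_t)(\omega'_t)$ with $\|\tilde\xi_t\|_\infty\lesssim\kappa\epsilon_N$, and it does not depend on $\mathcal A_t$ or $\phi_t$. The mean of $r_t$ does not depend on the question or its answer. Therefore

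$$\mathbb E_t[r_ts_t\mid\omega_t,\omega_t']=(f+\xi_t)(\omega_t)\,(f+\tilde\xi_t)(\omega'_t).$$

Let $\Pi=P_{E+F}-P_E$, a projection of rank at most $um$, and let $h_t=K_{E,F}(\omega_t,\omega'_t)/u$. Two independent draws of $\omega$ share a user with probability $1/u$, and in that case they are distributed as $(\omega_t,\omega'_t)$. Thus

$$\mathbb E_th_t^2=\frac{\operatorname{rank}\Pi}u\le m,\qquad\mathbb E_t[h_tr_ts_t]=\langle f+\xi_t,\Pi(f+\tilde\xi_t)\rangle .$$

By (3), every statistic in the score is within $\zeta=4\kappa\sqrt{mk/N'}$ of its average conditional mean.

If $E=E^*$, then $\Pi f=0$ for all $F$, so the score of $E^*$ is at most $C\kappa\epsilon_N^2+\zeta$. For any $E$, the choice $F=E^*$ gives $\|\Pi f\|=t_E$. So the score of $E$ is at least

$$t_E^2-C\kappa\epsilon_Nt_E-C\kappa\epsilon_N^2-\zeta.$$

Comparing the two bounds gives $t_{\hat E}\lesssim\kappa\epsilon_N+\sqrt\zeta\lesssim\tau_N$. ∎

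Under Rule 0, $t_{\hat E}=0$. The next lemma converts subspace accuracy into value accuracy.

**Lemma V.6.** Every active policy satisfies $|\hat J(\pi)-J(\pi)|\le\delta_N$.

*Proof.* The first-order optimality conditions for $\nu$ and $\nu'$ give, for every $\pi\in\mathcal Z$,

$$\frac1u\sum_i\|z(\pi_i)\|^2_{(V_i(\nu)+I/T)^{-1}}\le d,\qquad\frac1u\sum_i\|z(\pi_i)\|^2_{A_i^{-1}}\le\frac1u\sum_i\operatorname{tr}\big(V_i(\nu')A_i^{-1}\big).\tag{7}$$

Let $\bar A_i=V_i(\nu')+\lambda(V_i(\nu)+I/T)$. The matrix $V_i(\nu)-S_i$ is positive semidefinite of rank at most $d'$, and hence so is $A_i^{-1}-\bar A_i^{-1}$. This difference is at most $A_i^{-1}$, and $V_i(\nu')\preceq A_i$. Therefore

$$\operatorname{tr}\big(V_i(\nu')(A_i^{-1}-\bar A_i^{-1})\big)\le d'.$$

Averaging the first inequality of (7) over $\pi\sim\nu'$ gives

$$\frac1u\sum_i\operatorname{tr}\big(V_i(\nu')\bar A_i^{-1}\big)\le d/\lambda=d'.$$

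So the last expression in (7) is at most $2d'$.

By (5) and Lemmas V.4–V.5, the objective (1) at $\theta$ is $O(\beta)$, where

$$\beta=\epsilon_N+\sqrt{uL/N}+\sqrt\lambda\,\tau_N.$$

The same then holds at $\hat\vartheta$. Put $e=\hat\vartheta-\theta$. Since the rescaled $f_e$ is one of the tests,

$$\|f_e\|_{\nu'}+\sqrt\lambda\,\|(I-P_{\hat E})f_e\|_\nu\lesssim\beta .$$

As $\|e_i\|_2\le2$, this gives $\frac1u\sum_i\|e_i\|_{A_i}^2\lesssim\beta^2+\lambda/T$. By Cauchy–Schwarz,

$$\Big|\frac1u\sum_i\langle e_i,z(\pi_i)\rangle\Big|\lesssim\sqrt{d'}\,\beta+\sqrt{d/T}.$$

Adding the error in (4) proves the lemma for $C_1$ large enough. ∎

*Proof of Theorem V.1.* By Lemma V.6, the optimal policy $\theta$ is never eliminated, and every survivor of a phase is within $4\delta_N$ of it. Playing $\pi$ for one round costs at most $J(\theta)-J(\pi)+2(\epsilon+1/T)$ in expectation.

The first phase and the failure events contribute $O(1)$. Every phase that starts has $N\le T$, and $\sqrt N\delta_N$ is nondecreasing. Summing over the dyadic values of $N$ gives

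$$R(T)\lesssim1+\epsilon T+\sum_{2\le N\le T}N\delta_{N/2}\lesssim T\delta_T .$$

Rules 0, H and Q give the three entries of the inner minimum in $\Psi(\bar\epsilon,B/(md))$. Only Rule Q involves $\kappa$. Finally, $R(T)\le T$ always holds. ∎

### C. Proof of the Lower Bound

It suffices to treat the three summands of $\Psi$ separately, each capped at one. We draw an instance at random and bound the average regret.

**Common setup.** For $v,w\in\mathbb R^{d-1}$, use items $(1,v)/\sqrt2$ and preferences $(1,w)/\sqrt2$. Feedback is $(1+y)/2$ for a sign $y$. A mean $\mathbb Ey=\langle w,v\rangle+e$ then corresponds to the deviation $e/2$.

All means of signs will lie in $[-\frac12,\frac12]$. Two such signs with means $\mu,\mu'$ have KL divergence at most $\frac43(\mu-\mu')^2$.

Every item is a key-term, and any further key-terms in the convex hull are allowed. Each catalog will be symmetric, spanning and of polynomial size. An arm set consists of enough uniform draws that, with probability $0.99$, all $T$ arm sets contain the whole catalog.

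With probability $0.99$, every user arrives at most $\bar n/2$ times, where $\bar n=CnL$. She then gives at most $\bar n$ responses. We condition on arrivals and arm sets with these two properties, and on the agent's random seed. The transcript is now a function of the signs.

**The term $\sqrt{m/n}$.** This is the usual argument of [18]. The items are the signed basis vectors, and there are no deviations. Put $m'=\min\{m,d-1\}\ge2$ and $\Delta=\frac14\min\{1,\sqrt{m'/\bar n}\}$. Each user independently has $w=\Delta\mathbf e_j$, with $j$ uniform in $[m']$.

Fix one user and the types of all others. Let $\mathbb P_j$ be the law when her type is $j$, and $\mathbb P_0$ the law when her vector is $w=0$. Then

$$\sum_j\mathrm{KL}(\mathbb P_0\|\mathbb P_j)\le\tfrac43\Delta^2\bar n.$$

By Pinsker's inequality, the expected fraction of her recommendations that are optimal is at most $1/m'+1/4\le3/4$. Every other recommendation costs at least $\Delta/2$, so the regret is at least $\Delta T/8$.

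**A nearly orthogonal catalog.** Let $M=(2dT)^4$ and $\alpha=6\sqrt{L/d}$. Choose $C_0$ so that $\alpha\le1/12$. A union bound for uniform random unit vectors gives $v_1,\dots,v_M$ that span $\mathbb R^{d-1}$ and have pairwise inner products of magnitude at most $\alpha$. The items are $\pm v_l$.

For a parameter $\sigma\le\alpha/2$, put $\Delta=\sigma/(2\alpha)$, so that $6\sigma\le\Delta\le1/4$. The *prior* is the uniform law on the vectors $\pm\Delta v_l$.

Any item or key-term has the form $v=\sum_la_lv_l$ with $\|a\|_1\le1$, so $|\langle v,v_l\rangle|\le\alpha+|a_l|$. At most $1/\alpha$ coefficients exceed $\alpha$ in magnitude. Hence, under the prior,

$$\Pr_w\big(|\langle w,v\rangle|>\sigma\big)\le\frac1{\alpha M}\le\frac1{200\,Tm}.\tag{8}$$

Write $b_w(v)=\operatorname{clip}(\langle w,v\rangle,\sigma)$.

**The term $\epsilon\sqrt d$.** This follows [9], [10]. Take $\sigma=\min\{\epsilon,\alpha/2\}$. All users share one $w$ drawn from the prior, and $e=-b_w(v)$.

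The signs are fair until the agent tries a vector with $|\langle w,v\rangle|>\sigma$. By (8), with probability $0.99$ it never does. Each round then costs at least $(\Delta-\sigma)/2\gtrsim\min\{1,\epsilon\sqrt{d/L}\}$.

**The third term.** We may assume that $\epsilon>0$ and, at the cost of a constant, that $m$ is even. For a small absolute constant $c_1$, set

$$\sigma=c_1L^{-3/2}\min\Big\{d^{-1/2},\ n^{-1/2},\ (m\epsilon^2/n)^{1/4},\ (m/B)^{1/4}\Big\}.\tag{9}$$

Draw centers $w^1,\dots,w^{m/2}$ independently from the prior, and put $w^{j+m/2}=-w^j$. Give each user an independent uniform label in $[m]$.

*Step 1: the deviations.* A user's history $H$ is her list of pairs $(v_s,y_s)$, including answers. Define

$$\Lambda_w(H)=\prod_s\big(1+y_sb_w(v_s)\big).$$

For a function $X$ of $w$, let

$$\mathsf D[X]=\mathbb E_wX(w)-\frac1m\sum_jX(w^j),$$

where $\mathbb E_w$ averages over the prior. Put

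$$D_0(H)=\mathsf D[\Lambda(H)],\quad D_1(H,v)=\mathsf D[\Lambda(H)b(v)],\quad D_2(H,v,v')=\mathsf D[\Lambda(H)b(v)b(v')].$$

The corrected likelihood and its deviation are

$$\tilde\Lambda_j(H)=\Lambda_{w^j}(H)+D_0(H),\qquad e_j(H,v)=\frac{D_1(H,v)-D_0(H)\,b_{w^j}(v)}{\tilde\Lambda_j(H)},$$

with $e_j=0$ if the denominator vanishes. We have $\tilde\Lambda_j(\emptyset)=1$. Whenever $\tilde\Lambda_j(H)\ne0$, direct expansion gives

$$\tilde\Lambda_j\big(H+(v,y)\big)=\tilde\Lambda_j(H)\Big(1+y\big(b_{w^j}(v)+e_j(H,v)\big)\Big).\tag{10}$$

By construction,

$$\frac1m\sum_j\tilde\Lambda_j(H)=\mathbb E_w\Lambda_w(H).\tag{11}$$

The right side of (11) does not depend on the centers. We compare three environments.

- Under $\mathbb P$, a user with label $j$ has $\mathbb Ey=\langle w^j,v\rangle+\operatorname{clip}(e_j(H,v),\min\{\epsilon,\sigma\})$, where $H$ is her history at the start of the round. This environment obeys Section III.
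- Under $\mathbb Q$, the formula is the same, but the history used for a reward includes the current round's answer.
- Under $\mathbb Q_0$, the centers are drawn but ignored. Each user draws her own $w$ from the prior and has $\mathbb Ey=b_w(v)$.

In a given round, let $H$ be the arriving user's starting history, $v'$ the key-term, $H^+$ her history after the answer, and $v$ the recommended item. If nothing is asked, take $v'=0$ and $H^+=H$.

Let $\eta=C_2\sigma^2\sqrt{L/m}$ for a large absolute constant $C_2$. Let $G$ be the event that the following hold for every round and every $j$.

1. Each pair $(\bar H,\bar v)$ among $(H,v')$, $(H,v)$ and $(H^+,v)$ satisfies
$$|\langle w^j,\bar v\rangle|\le\sigma,\qquad\tilde\Lambda_j(\bar H)\ge\tfrac12,\qquad|e_j(\bar H,\bar v)|\le\min\{\epsilon,\sigma\}.$$
2. $|e_j(H^+,v)-e_j(H,v)|\le\eta$.

The event $G$ depends on the centers and the transcript, but not on the labels.

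*Step 2: $\mathbb Q_0(G)\ge0.98$.* Let $p=\lceil CL\rceil$, $a=\sigma\sqrt{p\bar n}$ and $q=\sqrt{p/m}$. By (9),

$$a\lesssim c_1,\qquad qa\lesssim c_1,\qquad q\sigma a\lesssim c_1\epsilon .\tag{12}$$

Under $\mathbb Q_0$, every sign has conditional mean of magnitude at most $\sigma$. Fix $w$ and a round, and let $\bar H$ be either history of that round. Then $\log\Lambda_w(\bar H)$ is within $O(\bar n\sigma^2)$ of a martingale. That martingale has at most $\bar n$ increments, at fixed times, each bounded by $2\sigma$.

Azuma's inequality gives $\|\log\Lambda_w\|_{2p}\lesssim a$ and $\|e^{|\log\Lambda_w|}\|_{2p}\lesssim1$. Since $|e^x-1|\le|x|e^{|x|}$, we obtain

$$\|\Lambda_w(\bar H)-1\|_p\lesssim a.\tag{13}$$

Under $\mathbb Q_0$, the centers are independent of the transcript. Given the transcript, $-\mathsf D[X]$ is an average of $m/2$ independent centered copies of $(X(w)+X(-w))/2$.

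The Marcinkiewicz–Zygmund inequality bounds the $L_p$ norm of an average of $N$ i.i.d. centered variables by $C\sqrt{p/N}$ times the $L_p$ norm of one of them. Applying it conditionally gives $\|\mathsf D[X]\|_p\lesssim q\|X\|_p$, with norms taken over both the transcript and the prior.

The operator $\mathsf D$ vanishes on constants and on odd functions such as $w\mapsto b_w(v)$. So $\Lambda$ may be replaced by $\Lambda-1$ in $D_0$ and $D_1$. By (13),

$$\|D_0\|_p\lesssim qa,\qquad\|D_1\|_p\lesssim q\sigma a,\qquad\|D_2\|_p\lesssim q\sigma^2 .$$

A variable exceeds $e$ times its $L_p$ norm with probability at most $e^{-p}$, and only $O(Tm)$ variables are involved. With probability $0.99$, therefore, in all rounds and for all $j$,

$$|\Lambda_{w^j}-1|\lesssim a,\qquad|D_0|\lesssim qa,\qquad|D_1|\lesssim q\sigma a,\qquad|D_2|\lesssim q\sigma^2 .$$

For small $c_1$, (12) now gives $\tilde\Lambda_j\ge\frac12$ and $|e_j|\le Cq\sigma a\le\min\{\epsilon,\sigma\}$.

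Appending an answer $(v',y')$ changes the numerator of $e_j(H,v)$ by

$$y'\big(D_2(H,v,v')-D_1(H,v')\,b_{w^j}(v)\big)=O(q\sigma^2).$$

By (10), it multiplies the denominator by a factor in $[1-2\sigma,1+2\sigma]$. So $e_j$ changes by $O(q\sigma^2)$, which is at most $\eta$.

Finally, by (8) and independence, all the inner-product conditions in $G$ hold with probability $0.99$.

*Step 3: $\mathbb Q(G)=\mathbb Q_0(G)$.* Fix centers and a transcript in $G$, with final user histories $H_i$. No clipping is active at the centers. By (10), the probability of the transcript under $\mathbb Q$, given labels $j_i$, is

$$\prod_i2^{-|H_i|}\tilde\Lambda_{j_i}(H_i).$$

Average over the independent labels and use (11). The result is $\prod_i2^{-|H_i|}\mathbb E_w\Lambda_w(H_i)$, which is the probability of the transcript under $\mathbb Q_0$.

*Step 4: $\mathbb P(G)\ge0.9$.* Let $\mathbb P'$ follow $\mathbb P$, except that it uses the mean of $\mathbb Q$ whenever the two means differ by more than $\eta$. Then $\mathbb P'$ and $\mathbb P$ agree on $G$.

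The conditional means under $\mathbb P'$ and $\mathbb Q$ differ at no more than $B$ rewards, by at most $\eta$ each. By the chain rule and (9),

$$\mathrm{KL}(\mathbb P'\|\mathbb Q)\le\tfrac43B\eta^2\lesssim c_1^4.$$

Pinsker's inequality gives $\mathbb P(G)=\mathbb P'(G)\ge0.9$ for small $c_1$.

*Step 5: regret.* On $G$, every recommendation has mean sign at most $2\sigma$. For a user with label $j$, the item $w^j/\Delta$ is available and has mean sign at least $\Delta-\sigma$. Each round therefore costs at least

$$\frac{\Delta-3\sigma}2\ge\frac\Delta4\gtrsim\sigma\sqrt{d/L}.$$

By (9), this is at least $cL^{-2}$ times the third summand of $\Psi(\epsilon,B)$, capped at one.

If deviations may react within a round, then $\mathbb Q$ is itself admissible. Step 4 is then unnecessary, and it was the only step that used the term $(m/B)^{1/4}$ in (9). This completes the proof of Theorem V.2. ∎

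## VI. Conclusion

When deviations react to earlier feedback, discovering clusters has a cost that scales as $\sqrt\epsilon$. Under the conditions of Corollary V.3, we determined this cost up to logarithms and showed that it can make $\epsilon T\sqrt{md}$ the minimax regret. We also showed that enough questions about expressive key-terms remove it.

Three questions remain open. Our bounds for intermediate budgets differ by a factor $md$ in the budget. We do not know whether the rates are attainable in polynomial time. The lower bound uses large arm sets and reacting users, so it does not determine the rate for small arm sets or for deviations fixed in advance.
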